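# The Worst-Case Rate of BFGS on the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Overton proved that BFGS with their bracketing line search, applied to the absolute value with Armijo parameter zero, converges at R-linear rate $1/2$ per function trial. We determine the corresponding worst-case rate for the Euclidean norm on $\mathbf R^n$, $n\ge2$. For any fixed line search parameters $0\le c_1<c_2<1$, every nonterminating run needs asymptotically at most $n+O(n/\log n)$ trials to halve the error. If $c_1\le1/9$, we construct in each dimension a spiralling run that needs $n+\Omega(n/\log n)$ trials. For these parameters the worst-case rate is therefore $1-(\ln2)/n+\Theta(1/(n\log n))$. When $c_1>0$, the upper bound also holds for tilted norms, with a leading term independent of the tilt.

**Key words.** BFGS, nonsmooth optimization, Euclidean norm, line search, R-linear convergence, worst-case complexity

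**AMS subject classifications.** 90C30, 90C53, 65K05

## 1. Introduction.

We ask how many function evaluations the BFGS method spends for each binary digit of accuracy at a nonsmooth minimizer. Lewis and Overton [LO08a, Theorem 3.4] answered this question for $f(x)=|x|$. With their inexact line search and Armijo parameter $c_1=0$, nonterminating runs have R-linear rate $1/2$ with respect to trials, so a bit costs one trial. For the Euclidean norm on $\mathbf R^n$ they gave only experiments [LO08a, Section 5.4]. These were well fitted by the rate $1-1/(2n)$, and indicated that tilting the norm by a linear term matters less as $n$ grows.

Later work has explained why the method converges on such functions. With an exact line search in the plane, the iterates spiral into the origin at a linear rate [LO08b, LO13]. Guo and Lewis [GL18, Corollary 4.2] adapted Powell's argument [Pow76] to prove convergence on the Euclidean norm in every dimension, for Armijo–Wolfe steps with $c_1>0$. Xie [Xie26, Theorem 5] extended convergence to all coercive positively homogeneous convex functions, for runs with differentiable iterates. Xie also showed that the method can fail on a convex polyhedral function. Chen [Che26] constructed semi-algebraic functions on $\mathbf R^4$ on which convergence is linear but arbitrarily slow. Bounds that count line search trials are available for smooth strongly convex problems [JJM24]. We know of no earlier result that determines how the cost on the norm depends on the dimension.

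Write the R-linear rate of a run, with respect to trials, as $2^{-1/\Gamma}$, so that $\Gamma$ is the cost of one bit. Let $\Gamma_n$ be the supremum of this cost over all nonterminating runs on the Euclidean norm in $\mathbf R^n$. Our main result, Theorem 5.4, states that if $0\le c_1\le1/9$ and $c_1<c_2<1$, then
$$
n+\frac{n}{C\log n}\ \le\ \Gamma_n\ \le\ n+\frac{Cn}{\log n}\qquad(n\ge2),
$$
where $C$ depends only on $c_1$ and $c_2$. Thus both the leading constant and the order of the second term are determined. The parameter range includes the choice $c_1=0$ of [LO08a] and the customary choice $c_1=10^{-4}$. The upper bound holds for all $0\le c_1<c_2<1$. Since $\ln2>1/2$, it shows that the fit $1-1/(2n)$ does not persist: for large $n$, every nonterminating run is faster. The lower bound concerns the worst initial data, not random initial data.

Section 2 defines the method and reduces the upper bound to two inequalities. Section 3 proves them for the Euclidean norm with $c_1=0$. Section 4 proves them for $c_1>0$, for a class that contains the tilted norms. Section 5 constructs the slow runs, using a fixed point argument given in Appendix A. Section 6 describes what remains open.

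The reason for the answer is roughly as follows. Each trial, accepted or not, accounts for about one doubling of the determinant of the Hessian approximation. The trace of that matrix grows little faster than $1/f$, so $n$ doublings force about one halving of $f$. Comparing trace and determinant is Powell's idea, developed further in [BN89]. Here we must make the comparison without losing a constant factor, and also without sufficient decrease. For the lower bound we seek runs in which each iterate is a rotated and scaled copy of the last. Self-similar runs appear in [LO08b, Xie26, Che26] in small fixed dimensions. We need them in every dimension, with steps that the line search actually selects.

## 2. The Line Search and the Determinant.

Throughout, $n\ge2$ and $\log$ denotes the logarithm to base two. The function $f:\mathbf R^n\to\mathbf R$ is convex, positively homogeneous, and positive and differentiable away from the origin.

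### 2.1. Definition of the method.

Fix $0\le c_1<c_2<1$, a point $x_0\ne0$, and a positive definite matrix $B_0$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. When discussing one iteration we drop the index $k$, and write $+$ for $k+1$.

The search direction is $p=-B^{-1}g$. A step $t$ is acceptable if it satisfies the Armijo and Wolfe conditions
$$
f(x+tp)<f(x)+c_1t\,g^Tp,\qquad \nabla f(x+tp)^Tp>c_2\,g^Tp .
$$
We use the line search of [LO08a, Algorithm 2.6]. It starts with the bracket $[0,\infty]$ and the trial $t=1$. A trial that fails the Armijo condition becomes the upper end of the bracket. A trial that fails only the Wolfe condition becomes the lower end. The next trial is the midpoint of the bracket if the bracket is bounded, and $2t$ otherwise. The first acceptable trial is taken, and we set
$$
s=tp,\qquad x_+=x+s,\qquad y=g_+-g,\qquad B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.
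$$
As in [LO08a, Section 3], the method terminates if a trial point is the origin. We consider only *nonterminating* runs, in which this never happens. Lemmas 3.1 and 4.1 show that each line search in the runs we study is finite.

Let $m_k$ be the number of trials in iteration $k$, and let $N_k=m_0+\dots+m_{k-1}$. The error after $N$ trials is $\mathcal E_N=f_k$, where $N_k\le N<N_{k+1}$. The *R-linear rate* is $\limsup_N\mathcal E_N^{1/N}$.

The method is invariant under linear changes of variable, and under multiplying $f$ and $B_0$ by a common positive constant. Our results for $\|x\|$ therefore also apply to $\|Ax\|$ for every nonsingular $A$.

### 2.2. Counting trials.

For each iteration define
$$
q=\frac{f_+}{f},\qquad \epsilon=1-q,\qquad \beta=\frac{f}{g^TB^{-1}g},\qquad \nu=\frac{y^Ts}{-g^Ts}.
$$
The line search conditions give $0<\epsilon<1$ and $\nu>1-c_2$. We use the standard facts
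$$
\widehat B:=B-\frac\beta f\,gg^T\succeq0,\qquad \widehat Bs=0,\qquad B_+=\widehat B+\frac{yy^T}{y^Ts},\qquad \frac{\det B_+}{\det B}=\frac\nu t. \tag{2.1}
$$
Given $K\ge1$, put
$$
N=N_K,\qquad E=\sum_{k<K}\epsilon_k,\qquad T_0=f_0\operatorname{tr}B_0 .
$$
Given $\tau\in(0,1/2]$, call iteration $k$ *short* if $t_k<\tau$. Since $t_k\ge2^{1-m_k}$, at most $N/\log(1/\tau)$ of the first $K$ iterations are short.

**Lemma 2.1.** *Suppose that, for some $C_1\ge1$, a nonterminating run satisfies*
$$
f_{K-1}\operatorname{tr}B_K\le T_0+C_1N, \tag{2.2}
$$
$$
N\le\log\frac{\det B_K}{\det B_0}+C_1\Big(\frac{N}{\log(1/\tau)}+\frac{1+T_0+E}{\tau^5}\Big) \tag{2.3}
$$
*for all $K\ge1$ and all $\tau\in(0,1/2]$. Then*
$$
N_{k+1}\le\Big(n+\frac{Cn}{\log n}\Big)\log\frac{f_0}{f_k}+C_0\qquad(k\ge0), \tag{2.4}
$$
*where $C$ depends only on $C_1$, and $C_0$ depends only on $C_1$, $n$ and the matrix $f_0B_0$. In particular, the R-linear rate is at most $2^{-1/(n+Cn/\log n)}$.*

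**Proof** Take $K=k+1$ and $L=\log(f_0/f_k)$. Since $\epsilon_j\le\log(1/q_j)$, we have $E\le1+L$. The arithmetic–geometric mean inequality, (2.2), and the bound $\log a\le a$ give
$$
\log\det(f_0B_K)\le nL+n\log\frac{T_0+C_1N}{n}\le nL+n\log\frac1\tau+\tau(T_0+C_1N).
$$
Substitute this in (2.3) and use $\tau\le1/\log(1/\tau)$. With $\eta=2C_1/\log(1/\tau)$, we obtain
$$
(1-\eta)N\le(n+C_1\tau^{-5})L+C_0',
$$
where $C_0'$ depends only on $C_1,n,\tau$ and $f_0B_0$. Choose $\tau=2^{-4C_1}n^{-1/6}$. Then $\eta\le\min\{1/2,\,12C_1/\log n\}$ and $\tau^{-5}=2^{20C_1}n^{5/6}$, which proves (2.4). The rate follows because $\mathcal E_j=f_k$ whenever $N_k\le j<N_{k+1}$. □

## 3. Analysis for the Euclidean Norm.

Let $f(x)=\|x\|$, so that $g=x/f$. Let $\theta$ be the angle between $g$ and $g_+$, and put $\xi=1-\cos\theta\in(0,2]$. From $s=f(qg_+-g)$ we obtain
$$
-g^Ts=f(\epsilon+q\xi),\qquad y^Ts=f(1+q)\xi,\qquad \|y\|^2=2\xi . \tag{3.1}
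$$
Consequently
$$
t=\beta(\epsilon+q\xi)\le2\beta,\qquad t\nu=\beta(1+q)\xi,\qquad \frac2\nu-1=\frac{\epsilon(2-\xi)}{(1+q)\xi}. \tag{3.2}
$$
These identities hold for any $c_1$. For the rest of this section we take $c_1=0$, and $C$ denotes positive constants depending only on $c_2$.

**Lemma 3.1.** *The accepted step is a power of two, and*
$$
m=1+|\log t|=\log\frac{\det B_+}{\det B}+\log\frac2\nu+2\max\{\log t,0\}. \tag{3.3}
$$

**Proof** The function $t\mapsto\|x+tp\|$ is symmetric about its minimizer $t_*>0$. The Armijo condition holds exactly on $(0,2t_*)$, and the Wolfe condition holds at every trial $t\ge t_*$.

If $1\ge2t_*$, the search halves $t$ until $t\in[t_*,2t_*)$, and then stops. Otherwise the first trial satisfies the Armijo condition. A trial that fails only the Wolfe condition is less than $t_*$, so its double again satisfies the Armijo condition. In this case the search doubles $t$ until it stops. This proves the first equality, and the second follows from (2.1). □

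We must show that the last two terms in (3.3) are small on average. For a positive semidefinite matrix $X$, define
$$
\Psi(X)=\max\{\operatorname{tr}Z(X-I):0\preceq Z\preceq I\}.
$$
This is the total amount by which the eigenvalues of $X$ exceed one. It is monotone in $X$, and the maximum is attained at the spectral projector for the eigenvalues greater than one. Put
$$
Y=f\widehat B,\qquad \lambda=\Psi(fB)-\Psi(Y)\ge0 .
$$

**Lemma 3.2.** *Every iteration satisfies $\beta\le1+\lambda$, and*
$$
\sum_{k<K}\lambda_k\le T_0+C\sqrt{NE}. \tag{3.4}
$$

**Proof** Let $Z$ project onto the span of $g$ and the eigenvectors of $Y$ with eigenvalue greater than one. Since $Y\succeq0$, we have $\operatorname{tr}Z(Y-I)\ge\Psi(Y)-1$. As $fB=Y+\beta gg^T$, it follows that $\lambda\ge\beta-1$.

Let $\hat s$ and $\hat y$ be the unit vectors along $s$ and $y$, and let $\vartheta$ be the angle between them. By (2.1) and (3.1),
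$$
f_+B_+=qY+\frac{2q}{1+q}\,\hat y\hat y^T\preceq Y+\hat y\hat y^T. \tag{3.5}
$$
Because $Ys=0$, we have $\Psi(Y+\hat s\hat s^T)=\Psi(Y)$. The matrix $\hat y\hat y^T-\hat s\hat s^T$ has eigenvalues $\pm\sin\vartheta$ and otherwise zero. Hence
$$
\Psi(f_+B_+)\le\Psi(Y)+\sin\vartheta=\Psi(fB)-\lambda+\sin\vartheta .
$$
The decomposition $2s/f=(1+q)y-\epsilon(g+g_+)$ is orthogonal. With (3.2) it gives
$$
\tan^2\vartheta=\frac{\epsilon^2(2-\xi)}{(1+q)^2\xi}=\frac{\epsilon}{1+q}\Big(\frac2\nu-1\Big)\le\frac{2\epsilon}{1-c_2}.
$$
Now sum over $k<K$, using the Cauchy–Schwarz inequality, $K\le N$, and $\Psi(f_0B_0)\le T_0$. □

The next result charges each line search that doubles its step to the preceding iteration.

**Proposition 3.3** (doubling). *If $t_{k+1}>1$ and $\epsilon_k\le1/2$, then $\lambda_k\ge\min\{t_k,1\}^2/C$.*

**Proof** Put $H=B_+^{-1}$ and $\delta=g_+^THg_+$. The first trial point of iteration $k+1$ is $z=f_+g_+-Hg_+\ne0$. It fails the Wolfe condition, so
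$$
c_2\delta\|z\|\le z^THg_+=f_+\delta-\|Hg_+\|^2\le\delta(f_+-\delta)=\delta\,g_+^Tz .
$$
This has two consequences. First, $\delta<f_+$, so $\beta_+>1$, and (2.1) at iteration $k+1$ gives
$$
f_+B_+\succeq g_+g_+^T. \tag{3.6}
$$
Second, the angle between $z$ and $g_+$ is at most $\arccos c_2$.

The angle between $y$ and $g_+$ is $(\pi-\theta)/2$. The secant equation $Hy=s$ gives
$$
y^Tz=(f_+y-s)^Tg_+=(f-f_+)\cos\theta .
$$
If $\theta>\pi/2$, the angle between $y$ and $z$ is therefore obtuse, which forces $(\pi-\theta)/2+\arccos c_2>\pi/2$. In all cases,
$$
\cos(\theta/2)\ge\min\{c_2,1/\sqrt2\}. \tag{3.7}
$$

In particular $0<\theta<\pi$, so $g$ and $g_+$ span a plane. Let $e$ be a unit vector in this plane orthogonal to $s$. Then $|e^Tx|=|e^Tx_+|=ff_+\sin\theta/\|s\|$ and $\|s\|^2=f^2(\epsilon^2+2q\xi)$. Hence
$$
a:=(e^Tg)^2=\frac{q^2\xi(2-\xi)}{\epsilon^2+2q\xi},\qquad 0<(e^Tg_+)^2=\frac a{q^2}\le\frac{\cos^2(\theta/2)}q. \tag{3.8}
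$$
Moreover $\epsilon^2+2q\xi\le2(\epsilon+q\xi)\le4\xi/\nu$. Together with (3.7) and $q\ge1/2$, this shows that $a\ge1/C$.

We claim that $Y\succeq ee^T$. Given $v\in\mathbf R^n$, add a multiple of $s$ to obtain a vector $v'$ whose component in the plane is $\mu g_+$, where $\mu=e^Tv/e^Tg_+$. By (3.5), (3.6) and (3.8),
$$
q\,v^TYv=q\,v'^TYv'\ge(g_+^Tv')^2-(\hat y^Tv')^2=\mu^2\cos^2(\theta/2)\ge q(e^Tv)^2 .
$$
This proves the claim.

Finally, put $\sigma=a\beta/2\ge at/4$ and $Y'=Y+\sigma ee^T$. Let $Z$ be the spectral projector of $Y'$ for the eigenvalues greater than one. The vector $v=(I-Z)e$ satisfies
$$
(1+\sigma)\|v\|^4\le v^TY'v\le\|v\|^2,
$$
so $\|Ze\|^2\ge\sigma/(1+\sigma)$. Since $Y's=0$, we have $Zs=0$, and thus $Zg=(e^Tg)Ze$. Therefore
$$
\Psi(fB)\ge\operatorname{tr}Z(Y+\beta gg^T-I)=\Psi(Y')+\sigma\|Ze\|^2\ge\Psi(Y)+\frac{\sigma^2}{1+\sigma}.
$$
Since $\sigma\ge t/C$, the result follows. □

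**Theorem 3.4** (upper bound, $c_1=0$). *Let $0=c_1<c_2<1$. Every nonterminating run on the Euclidean norm satisfies (2.4), with $C$ depending only on $c_2$.*

**Proof** By (2.1) and (3.1), $f\operatorname{tr}B_+\le f\operatorname{tr}B+2$. Since $f_k$ decreases, induction gives (2.2).

Fix $\tau\in(0,1/2]$. We always have $\log(2/\nu)\le C$. If the iteration is not short, then (3.2) and Lemma 3.2 give
$$
\frac2\nu-1\le\frac{2\epsilon\beta}{t\nu}\le\frac{C\epsilon(1+\lambda)}\tau .
$$
Using the first bound when $\lambda\ge1$ and the second when $\lambda<1$, we find that $\log(2/\nu)\le C(\epsilon/\tau+\lambda)$ for every iteration that is not short.

If $t>1$, then $\log t\le\log(2\beta)\le1+2\lambda$. Each iteration with $t>1$, apart from possibly the initial one, has a predecessor. By Proposition 3.3, that predecessor is short, or has $\epsilon>1/2$, or has $\lambda\ge\tau^2/C$. The number of such iterations among the first $K$ is therefore at most
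$$
1+\frac N{\log(1/\tau)}+2E+\frac C{\tau^2}\sum_{k<K}\lambda_k .
$$
Summing (3.3) and applying (3.4), we obtain
$$
N-\log\frac{\det B_K}{\det B_0}\le C\Big(1+\frac N{\log(1/\tau)}+\frac E\tau+\frac{T_0+\sqrt{NE}}{\tau^2}\Big).
$$
Since $\sqrt{NE}/\tau^2\le\tau N+E/\tau^5$, inequality (2.3) holds. Now apply Lemma 2.1. □

## 4. Analysis for the Tilted Norm.

When $c_1>0$, a shorter argument covers more functions. In this section we assume that
$$
F=\tfrac12f^2\ \text{ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient.} \tag{4.1}
$$
Then $\|x\|\le f(x)\le\sqrt\kappa\|x\|$. It follows that $f$ is $\sqrt\kappa$-Lipschitz and, since $g^Tx=f$, that $\|g\|\ge1$. Constants $C$ now depend only on $c_1,c_2$ and $\kappa$.

The Euclidean norm satisfies (4.1) with $\kappa=1$. For the tilted norm $f(x)=w\|x\|+(w-1)e_1^Tx$ of [LO08a], where $w\ge1$, we have
$$
\nabla^2F(x)=gg^T+\frac{wf(x)}{\|x\|}\Big(I-\frac{xx^T}{\|x\|^2}\Big)\qquad(x\ne0).
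$$
Both $\|g\|$ and $g^Tx/\|x\|=f(x)/\|x\|$ lie in $[1,2w-1]$. The eigenvalues of this matrix therefore lie between positive bounds depending only on $w$. So a constant multiple of $f$ satisfies (4.1), with $\kappa$ independent of $n$.

**Lemma 4.1** (complexity of line search). *Under (4.1), we have $m\le|\log t|+C$.*

**Proof** We first show that the acceptable steps form an interval whose endpoints have ratio at least $1+\eta$, where $\eta=(c_2-c_1)/(2\kappa+1)$. A step leading to the origin may be ignored. The statement is invariant under scaling, so for this part assume that $f(x)=1$ and $g^Tp=-1$.

Put $h(t)=f(x+tp)$, $G=h^2/2$ and $\mu=\|p\|^2$. The difference quotients of $G'$ lie in $[\mu,\kappa\mu]$. By convexity, there is $b\in(0,\infty)$ such that the Wolfe condition fails on $(0,b]$ and holds beyond $b$. We have $h(b)\le1-c_2b$ and $G'(b)\le0$. Hence $\mu b\le1$, and $G'\le\kappa$ on $[b,2b]$.

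If $b\le1/4$, then $h(t)\ge1-t\ge1/2$ on $[b,2b]$, so $h'\le2\kappa$ there. If $b>1/4$, then $\mu<4$, so $h$ is $2\sqrt\kappa$-Lipschitz. In either case,
$$
h(t)\le1-c_2b+2\kappa(t-b)<1-c_1t\qquad\text{for }b<t\le(1+\eta)b .
$$
The Armijo steps form an interval with left endpoint zero, so the statement follows.

Return to the original scaling. The initial doubling or halving phase either accepts a step after $1+|\log t|$ trials, or finds a bracket $[2^j,2^{j+1}]$ after at most $|j|+2$ trials. In the latter case, each further rejection halves the bracket. The bracket always contains the acceptable interval, whose length is at least $\eta2^j$. Thus at most $1+\log(1/\eta)$ further trials occur, and $|j|\le|\log t|+1$. □

**Theorem 4.2** (upper bound, $c_1>0$). *Let $0<c_1<c_2<1$ and assume (4.1). Every nonterminating run satisfies (2.4), with $C$ depending only on $c_1,c_2$ and $\kappa$.*

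**Proof** Homogeneity gives $g=\nabla F(x/f)$ and $g_+=\nabla F(x_+/f_+)$. Apply the standard inequality
$$
F(v)-F(u)-\nabla F(u)^T(v-u)\ge\frac{\|\nabla F(v)-\nabla F(u)\|^2}{2\kappa}
$$
to these two points, in both orders. We obtain
$$
y^Ts=(f_+-g^Tx_+)+(f-g_+^Tx)\ge\frac{(f+f_+)\|y\|^2}{2\kappa}.
$$
By (2.1), it follows that $f\operatorname{tr}B_+\le f\operatorname{tr}B-\beta+2\kappa$. Consequently
$$
f_{K-1}\operatorname{tr}B_K+\sum_{k<K}\beta_k\le T_0+2\kappa K,
$$
which contains (2.2).

The Armijo condition says that $t<\beta\epsilon/c_1$. The Cauchy–Schwarz inequality then gives
$$
Q:=\sum_{k<K}\sqrt{t_k}\le C\sqrt{(T_0+N)E}.
$$
Counting short and other iterations separately, we have $K\le N/\log(1/\tau)+Q/\sqrt\tau$. Lemma 4.1 and $\nu>1-c_2$ show that $m\le\log(\nu/t)+C+4\sqrt t$. Summing,
$$
N-\log\frac{\det B_K}{\det B_0}\le C\Big(\frac N{\log(1/\tau)}+\sqrt{\frac{(T_0+N)E}\tau}\Big).
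$$
The square root is at most $\tau(T_0+N)+E/\tau^2$. Hence (2.3) holds, and Lemma 2.1 applies. □

Thus, for $c_1>0$ and any fixed tilt, one bit costs at most $(1+o(1))n$ trials as $n\to\infty$.

## 5. Spirals.

We return to $f(x)=\|x\|$. A *spiral* with step $t>0$ and ratio $q\in(0,1)$ consists of a unit vector $x$, a positive definite matrix $B$, and an orthogonal matrix $O$, such that the BFGS iteration with step $t$ gives
$$
x_+=qOx,\qquad B_+=q^{-1}OBO^T .
$$
By rotation and scale invariance, repeating the step produces $x_k=q^kO^kx$. By (2.1), a spiral satisfies $\nu=tq^{-n}$.

Throughout this section and Appendix A, we fix $t$ with
$$
0<t\le\tfrac12,\qquad \sqrt t+t^{2/n}\ge1. \tag{5.1}
$$

### 5.1. Equations for the rotation angles.

The unknowns are $q$ and the eigenvalues $\omega_j=e^{i\phi_j}$ of $O$. For $0<\rho<1$, define
$$
A_\rho(\phi)=\operatorname{Arg}(1-\rho e^{i\phi}),\qquad P_\rho(\phi)=\frac{1-\rho^2}{|1-\rho e^{i\phi}|^2}.
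$$
The function $A_\rho$ is odd and $2\pi$-periodic, and $\int_0^\phi P_\rho=\phi-2A_\rho(\phi)$. For $0<|\phi|<2\pi$,
$$
\lim_{\rho\uparrow1}A_\rho(\phi)=\operatorname{Arg}(1-e^{i\phi})=\frac{\phi-\pi\operatorname{sgn}\phi}2, \tag{5.2}
$$
and the convergence is locally uniform.

Let $q_0=(t/2)^{1/n}$. For $q\in[q_0,1)$, put
$$
r=\sqrt q,\qquad \nu=\max\{1,tq^{-n}\}\in[1,2].
$$
Then $\sqrt t\le\nu r^n\le1$. Also $1-r<1-t^{2/n}\le\sqrt t$, by (5.1) and $t^4<t/2$. There is therefore a unique $\alpha\in(0,\pi)$, continuous in $q$, with $|1-re^{i\alpha}|=\nu r^n$. Define
$$
\psi_*=-A_r(\alpha)>0,\qquad D(\zeta)=(1-re^{i\alpha}\zeta)(1-re^{-i\alpha}\zeta)=(1-\zeta)(1-q\zeta)+\nu^2q^n\zeta .
$$
Note that $\alpha+2\psi_*=\int_0^\alpha P_r<\pi$.

The angles range over the simplex
$$
\Delta=\{\phi\in\mathbf R^n:\ 0\le\phi_1\le\dots\le\phi_n\le2\pi,\ \ \phi_{n+1-j}=2\pi-\phi_j\}.
$$
On $\Delta\times[q_0,1)$ define the continuous functions
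$$
\psi=\sum_{j=1}^n\int_0^\alpha P_r(u-\phi_j)\,du,
$$
$$
\begin{aligned}
\Theta_j={}&\phi_j-\pi-A_q(\phi_j)-A_r(\phi_j+\alpha)-A_r(\phi_j-\alpha)\\
&+\sum_{l=1}^n\Big[A_q(\phi_j-\phi_l)-\frac{\phi_j-\phi_l}2+\frac\pi2\operatorname{sgn}(j-l)\Big].
\end{aligned}
$$
They satisfy
$$
\Theta_{n+1-j}=-\Theta_j,\qquad\text{and}\qquad \Theta_l-\Theta_j=\pi(l-j)\ \text{ whenever }\phi_l=\phi_j. \tag{5.3}
$$
We will solve $\Theta=0$ and $\psi=\psi_*$. The equations $\Theta=0$ resemble the logarithmic form of the Bethe equations [YY69], although we use no result from that theory.

Put $\chi(\zeta)=\prod_j(\zeta-\omega_j)$ and $\Lambda(\zeta)=\chi(q\zeta)/\chi(\zeta)$.

**Lemma 5.1.** *Suppose that $\phi_1>0$ and $\Theta=0$. Then the $\omega_j$ are distinct, and there are weights $w_j=w_{n+1-j}>0$ such that*
$$
\sum_{j=1}^n\frac{w_j(1-q\omega_j)}{\zeta-\omega_j}=\frac{\Lambda(\zeta)-\ell(\zeta)}{D(\zeta)},\qquad \ell(\zeta):=r^n\,\frac{\sin(\alpha+\psi)-r\zeta\sin\psi}{\sin\alpha}. \tag{5.4}
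$$
*If $\psi\le\psi_*$, then $\nu<2$. If $\psi=\psi_*$, then $\ell(\zeta)=(1-q\zeta)/\nu$ and $\nu>1$.*

**Proof** Distinctness follows from (5.3) and $\phi_1>0$.

On the circle $\zeta=e^{iu}/r$, each factor $(q\zeta-\omega_j)/(\zeta-\omega_j)$ has modulus $r$, and its argument has derivative $-P_r(u-\phi_j)$ with respect to $u$. Conjugate symmetry gives $\Lambda(1/r)>0$. Thus, at the zeros $\zeta_\pm=e^{\pm i\alpha}/r$ of $D$,
$$
\Lambda(\zeta_\pm)=r^ne^{\mp i\psi}=\ell(\zeta_\pm).
$$
The function $(\Lambda-\ell)/D$ therefore has only the simple poles $\omega_j$, and it vanishes at infinity. Its partial fraction expansion is (5.4), with
$$
w_j=\frac{-(1-q)\omega_j}{(1-q\omega_j)D(\omega_j)}\prod_{l\ne j}\frac{1-q\omega_j/\omega_l}{1-\omega_j/\omega_l}.
$$
By (5.2), this nonzero number has argument $\Theta_j=0$. Conjugation gives $w_{n+1-j}=w_j$.

Write $v_j=w_j(1-q\omega_j)$. Evaluating (5.4) at infinity and at zero yields
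$$
\sum_jv_j=-\frac{\ell'}q,\qquad \sum_jv_j\bar\omega_j=\ell(0)-1, \tag{5.5}
$$
where $\ell'$ is the slope of $\ell$. Adding these identities,
$$
\ell(-1/q)-1=(1-q)\sum_jw_j(1+\cos\phi_j)>0 .
$$
As a function of $\psi$, the number $\ell(-1/q)$ is a positive multiple of $\sin(\alpha+\psi)+r^{-1}\sin\psi$. It increases on $[0,\psi_*]$, because there
$$
\cos(\alpha+\psi)+r^{-1}\cos\psi\ge2\cos(\alpha/2+\psi)\cos(\alpha/2)>0 .
$$
At $\psi=\psi_*$, the affine functions $\ell(\zeta)$ and $(1-q\zeta)/\nu$ agree at $\zeta_\pm$, and hence coincide. Consequently $\psi\le\psi_*$ implies $1<\ell(-1/q)\le2/\nu$.

Finally, suppose that $\psi=\psi_*$ and $\nu=1$. Put $M=\sum_jw_j$. By (5.5),
$$
(1-q^2)M=\sum_jv_j+q\sum_jv_j\bar\omega_j=1 .
$$
Evaluating (5.4) at $\zeta=1/q$ gives
$$
M=q^{-n}\Lambda(1/q)=\prod_j\frac{|1-\omega_j|}{|1-q\omega_j|}<r^{-n},
$$
because $|1-q\omega_j|^2=(1-q)^2+q|1-\omega_j|^2$. Thus $r^n<1-q^2$. But $\nu=1$ means $q^n\ge t$, so $\sqrt t<1-t^{2/n}$. This contradicts (5.1). □

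**Lemma 5.2.** *There is a pair $(\phi,q)\in\Delta\times[q_0,1)$ with $\phi_1>0$, $\Theta=0$ and $\psi=\psi_*$.*

The proof is in Appendix A.

### 5.2. Construction of the runs.

**Proposition 5.3** (existence of spirals). *Under (5.1), there is a spiral in $\mathbf R^n$ with step $t$ and $1<\nu<2$.*

**Proof** Take $(\phi,q)$ from Lemma 5.2. By Lemma 5.1, $1<\nu<2$, so $\nu=tq^{-n}$. Keep the notation $w_j$, $v_j$ and $M$.

Identify $\mathbf R^n$ isometrically with the real vector space $\{a\in\mathbf C^n:a_{n+1-j}=\bar a_j\}$, equipped with the inner product $M^{-1}\sum_jw_ja_j\bar b_j$. Transposes refer to this inner product. Let $O$ multiply coordinate $j$ by $\omega_j$, and let $x=(1,\dots,1)$. Then $O$ is orthogonal and $\|x\|=1$. The vectors $O^kx$ span the space, because the $\omega_j$ are distinct.

Set $s=qOx-x$ and $y=Ox-x$. By (5.5),
$$
-x^Ts=\frac1{\nu M},\qquad y^Ts=\frac1M .
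$$
In particular, $\nu$ has the meaning given to it in Section 2. Put $\beta=t\nu M$ and define the symmetric matrix
$$
B=\sum_{k\ge1}q^kO^{-k}(Myy^T-\beta xx^T)O^k .
$$
By construction,
$$
q^{-1}OBO^T=B-\beta xx^T+Myy^T. \tag{5.6}
$$

We first show that $Bs=-tx$. Fix a coordinate $l$ and put $\zeta=\omega_l/q$. Summing the geometric series, and using $t\nu=\nu^2q^n$, we obtain
$$
\begin{aligned}
-(Bs)_l&=\sum_jv_j\,\frac{(q\zeta-1)(1-\omega_j)-t\nu\omega_j}{\zeta-\omega_j}\\
&=(q\zeta-1+t\nu)\sum_jv_j-D(\zeta)\sum_j\frac{v_j}{\zeta-\omega_j}\\
&=t-\Lambda(\zeta).
\end{aligned}
$$
The last equality uses (5.4) and $\sum_jv_j=1/\nu$. Since $\chi(q\zeta)=0$, we have $\Lambda(\zeta)=0$, as required. It follows that the right side of (5.6) is the BFGS update of $B$.

It remains to prove that $B$ is positive definite. Put $\Pi=I-sx^T/(x^Ts)$. From $Bs=-tx$ we get $\Pi^TB\Pi=B-\beta xx^T$. Thus (5.6) becomes
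$$
B=U^TBU+qM\,O^Tyy^TO,\qquad U:=r\Pi O. \tag{5.7}
$$

Suppose that $\Pi O$ has a complex eigenvalue $\zeta$ with $|\zeta|>1$. A corresponding eigenvector is annihilated by $x^T$ and is a multiple of $(\zeta I-O)^{-1}s$. Hence
$$
\sum_jw_j\frac{1-q\omega_j}{\zeta-\omega_j}=0 .
$$
However, the map $\omega\mapsto(1-q\omega)/(\zeta-\omega)$ takes the closed unit disc onto a disc or a point, and its image omits zero. A convex combination of points in that image cannot vanish. This contradiction shows that $U$ has spectral radius at most $r<1$. Iterating (5.7) now gives $B\succeq0$.

If $Ba=0$, then $x^Ta=0$, and (5.7) gives $y^TOa=0$ and $BUa=0$. Since $y^TOa=x^Ta-x^TOa$, we have $x^TOa=0$. Therefore $Ua=rOa$ and $BOa=0$. The kernel of $B$ is thus invariant under $O$ and orthogonal to $x$, so it is trivial. □

We now choose $t$ so that the line search selects it.

**Theorem 5.4** (BFGS on the Euclidean norm). *Let $0\le c_1<c_2<1$, and apply BFGS with the inexact line search to the Euclidean norm on $\mathbf R^n$, where $n\ge2$.*

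(i) *There is a constant $C$, depending only on $c_1$ and $c_2$, such that every nonterminating run satisfies*
$$
N_{k+1}\le\Big(n+\frac{Cn}{\log n}\Big)\log\frac{\|x_0\|}{\|x_k\|}+C_0\qquad(k\ge0).
$$
*Here $C_0$ depends only on $c_1,c_2,n$ and $\|x_0\|B_0$.*

(ii) *If $c_1\le1/9$, there is a nonterminating run such that*
$$
N_k=\Gamma\log\frac{\|x_0\|}{\|x_k\|}\quad(k\ge0),\qquad\text{where}\quad\Gamma\ge n+\frac{n}{C'\log n}
$$
*and $C'$ is an absolute constant.*

*Consequently, if $c_1\le1/9$, the supremum of the R-linear rates of nonterminating runs, with respect to trials, is*
$$
1-\frac{\ln2}n+\Theta\Big(\frac1{n\log n}\Big)\qquad\text{as }n\to\infty .
$$

**Proof** Part (i) follows from Theorem 3.4 and from Theorem 4.2 with $\kappa=1$.

For part (ii), note that $t=1/2$ satisfies (5.1), while sufficiently small $t$ does not. Let $t$ be the smallest power of two satisfying (5.1), and take a spiral from Proposition 5.3. We have
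$$
\sqrt t\ge1-2^{-2/n}\ge1/n. \tag{5.8}
$$
Minimality of $t$, together with $t/2\ge t^2$ and $q^n=t/\nu<t$, gives
$$
\sqrt{t/2}<1-(t/2)^{2/n}\le1-t^{4/n}\le4(1-t^{1/n})<4\epsilon. \tag{5.9}
$$

To check the Armijo condition we use the radial identity of [Xie26, Lemma 2]. In our notation it follows from (2.1) and (3.1), and reads
$$
x_+^TB_+x_+=x^TBx-\beta+\frac{q^2\xi}{1+q}.
$$
On a spiral, the left side equals $q\,x^TBx<x^TBx$. Thus $\beta(1+q)>q^2\xi$. By (3.2) and (5.9),
$$
q\xi<\sqrt{t\nu}<\sqrt{2t}<8\epsilon. \tag{5.10}
$$
Hence $f-f_+=\epsilon>(\epsilon+q\xi)/9=-g^Ts/9$. The Armijo condition therefore holds at $t$ whenever $c_1\le1/9$.

Since $\nu>1$, we have $g_+^Ts>0$. So the Wolfe condition holds at $t$, and $t$ lies beyond the minimizer along the search line. By symmetry about that minimizer, each of the steps $1,1/2,\dots,2t$ increases $f$. The line search rejects all of them and accepts $t$. The same happens at every iteration. No trial point is the origin, and each iteration takes exactly
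$$
m=1+\log(1/t)\le3\log n
$$
trials, by (5.8).

From $n\log(1/q)=\log(\nu/t)=m-\log(2/\nu)$, the cost per bit is
$$
\Gamma=\frac m{\log(1/q)}=\frac{nm}{m-\log(2/\nu)}\ge n+\frac{n\log(2/\nu)}{3\log n}.
$$
It remains to bound $\nu$ away from $2$. By (3.1) and (5.10),
$$
\nu=\frac{1+q}q\cdot\frac{q\xi}{\epsilon+q\xi}<\frac89\cdot\frac{1+q}q .
$$
Since $q^n>t/2\ge1/(2n^2)$, the right side tends to $16/9$ as $n\to\infty$. In each of the finitely many remaining dimensions, the chosen spiral has $\nu<2$. This proves (ii).

The run in (ii) has R-linear rate $q^{1/m}=2^{-1/\Gamma}$. Combining this with (i) and expanding the exponential gives the final assertion. □

## 6. A Conjecture.

Theorem 5.4 determines the worst case, and no comparable lower bound holds for all initial data. For example, if $B_0$ is a multiple of the identity, the iterates remain on one line and the problem reduces to the absolute value. We expect random initial data to behave like the spirals, but we have not proved this.

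**Conjecture 6.1.** *Fix $0\le c_1<c_2<1$. For almost every $(x_0,B_0)$, the run on the Euclidean norm in $\mathbf R^n$ is nonterminating and has R-linear rate $2^{-1/\Gamma}$ with $\Gamma\ge n$.*

Together with Theorem 5.4(i), this would make $(1+o(1))n$ trials per bit the typical cost as well. We also leave open the lower bound for $c_1>1/9$, and the constant in the second-order term.

## Appendix A. Existence of the Rotation Angles.

**Proof of Lemma 5.2** The proof applies Brouwer's theorem to a system with an artificial lower bound on $\phi_1$, and then shows that no constraint is active.

*The lower bound.* As $q\uparrow1$, we have $\nu r^n\to1$. Hence $\alpha\to\pi/3$ and $\psi_*\to\pi/3$. Also, if $d\ge1-r$ and $d\to0$, then
$$
\liminf\big(-A_r(d)\big)=\liminf\arctan\frac{r\sin d}{1-r\cos d}\ge\frac\pi4, \tag{A.1}
$$
because $1-r\cos d\le d+d^2/2$. For $d=1-r$ the limit is exactly $\pi/4$. It follows that $\int_{1-r}^\alpha P_r\to\pi/2$.

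Choose $q_1\in(q_0,1)$ so that
$$
\alpha+1-r<\pi\qquad\text{and}\qquad\int_{1-r}^\alpha P_r>\psi_*\qquad\text{for }q\ge q_1 .
$$
Choose a continuous function $b:[q_0,1)\to[0,\pi)$ that vanishes on $[q_0,q_1]$, is at most $\alpha+1-r$, and equals $\alpha+1-r$ for all $q$ sufficiently near one. We claim that
$$
\phi_1=b(q)\quad\Longrightarrow\quad\psi>\psi_*. \tag{A.2}
$$
Indeed, the indices $1$ and $n$ together contribute $\int_{\phi_1-\alpha}^{\phi_1+\alpha}P_r$ to $\psi$. If $\phi_1=0$, this equals $2(\alpha+2\psi_*)$. Otherwise $q>q_1$, and the interval of integration contains $[1-r,\alpha]$.

*A fixed point.* Put $h=\lfloor n/2\rfloor$, and identify $\Delta$ with $\{0\le\phi_1\le\dots\le\phi_h\le\pi\}\subset\mathbf R^h$. Let $\Delta_q$ be the subset on which $\phi_1\ge b(q)$. For $\bar q\in(q_1,1)$, consider the map
$$
(\phi,q)\mapsto\Big(\operatorname{proj}_{\Delta_q}\big(\phi+(\Theta_1,\dots,\Theta_h)\big),\ \operatorname{proj}_{[q_0,\bar q]}(q+\psi-\psi_*)\Big).
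$$
The nonempty compact convex set $\Delta_q$ varies continuously with $q$. This is therefore a continuous map of $\Delta\times[q_0,\bar q]$ into itself, and it has a fixed point.

At a fixed point, $\phi\in\Delta_q$, and the optimality conditions for the projection give multipliers $\mu_0,\dots,\mu_h\ge0$ with
$$
\Theta_j=\mu_j-\mu_{j-1}\qquad(1\le j\le h). \tag{A.3}
$$
Here $\mu_0>0$ requires $\phi_1=b(q)$, and $\mu_h>0$ requires $\phi_h=\pi$. For $0<j<h$, the inequality $\mu_j>0$ requires $\phi_j=\phi_{j+1}$. Moreover, $\psi<\psi_*$ forces $q=q_0$, and $\psi>\psi_*$ forces $q=\bar q$.

*A fixed point with $\psi\le\psi_*$ is a solution.* By (A.2), such a point has $\phi_1>b(q)\ge0$, so $\mu_0=0$. Suppose that the largest multiplier $\mu_j$ is positive. If $j<h$, then (5.3) and (A.3) give
$$
\pi=\Theta_{j+1}-\Theta_j=\mu_{j+1}-2\mu_j+\mu_{j-1}\le0,
$$
which is impossible. If $j=h$, then $\phi_h=\phi_{n+1-h}=\pi$, and (5.3) gives $-2\Theta_h=\pi(n+1-2h)>0$. This contradicts $\Theta_h=\mu_h-\mu_{h-1}\ge0$.

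All multipliers therefore vanish, and $\Theta=0$ by (5.3). Lemma 5.1 gives $\nu<2$, so $q>q_0$. Hence $\psi=\psi_*$.

*Such a fixed point exists.* Otherwise, letting $\bar q\uparrow1$ produces a sequence of fixed points with $q\to1$ and $\psi>\psi_*$. Pass to a subsequence along which every $\phi_j$ converges. The limits lie in $[\pi/3,5\pi/3]$.

If all the limits lay in the open interval, the integrands defining $\psi$ would tend uniformly to zero. This is impossible because $\psi>\psi_*\to\pi/3$. By symmetry, there is therefore an index $J$, with $1\le J\le h$, such that $\phi_j\to\pi/3$ exactly when $j\le J$. Eventually $\mu_J=0$, so (A.3) gives
$$
\sum_{j\le J}\Theta_j=-\mu_0\le0. \tag{A.4}
$$

In this sum, the bracketed terms in the definition of $\Theta_j$ with $j,l\le J$ cancel by antisymmetry. Those with $j\le J<l$ tend to zero by (5.2). For each $j\le J$, the same formula gives
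$$
\phi_j-\pi-A_q(\phi_j)-A_r(\phi_j+\alpha)\ \longrightarrow\ -\frac{2\pi}3+\frac\pi3+\frac\pi6=-\frac\pi6 .
$$
Eventually $\phi_j-\alpha\ge1-r$, so (A.1) applies to the remaining term $-A_r(\phi_j-\alpha)$. The sum in (A.4) thus has lower limit at least $J\pi/12>0$. This contradiction completes the proof. □
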